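\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}^Y}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{First Order POMDP Approximation of Nondegenerate Diffusions with Partial Information: Finite Horizon, Discounted and, under Stability, Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion on $\R^d$ with controlled drift, observed in independent white noise, and the partially observable Markov decision process (POMDP) given by its Euler--Maruyama scheme with step $h$. The data are bounded and Lipschitz in the state, the action set is compact, and the noise is uniformly nondegenerate. Neither the diffusion coefficient nor the sensor is controlled. We prove three results. (i) For finite horizon and discounted costs and a deterministic initial state, an optimal policy of the POMDP loses at most $Ch$ on the diffusion. (ii) If the drift also points uniformly inward outside a ball, the loss in long run average cost is at most $Ch$ for the periodic repetition of an optimal POMDP policy with horizon about $1/h$. (iii) The order $h$ cannot be improved for any of these criteria. This gives the sharp rate in a theorem of Demirci, Pradhan and Y\"uksel and, under the stability condition, solves the average cost problem that they leave open.
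\end{abstract}

\section{Introduction}

In many engineering and economic systems the controller sees the state only through a noisy sensor, and it reads the sensor and changes its action at discrete times. A common design procedure is to replace the diffusion by a POMDP, solve that model, and run the resulting policy on the original system. One would like to know how the loss depends on the sampling period $h$, and whether the loss per unit time stays small when the system runs forever.

The continuous time problem was formulated with wide-sense policies by Fleming and Pardoux \cite{FP}, and Bensoussan and Runggaldier \cite{BR} constructed near optimal controls by discretization. Li, Tan and Tang \cite{LTT} proved convergence of the values for a general class of schemes and asked for a rate. Pradhan and Y\"uksel \cite{PY} proved near optimality of sampled policies. The closest work is that of Demirci, Pradhan and Y\"uksel \cite{DPY}. Their Theorems 5 and 6 state that optimal policies of the Euler--Maruyama POMDP have vanishing loss for finite horizon and discounted costs. They bound one part of the error by $O(\sqrt h)$, obtain no rate for the loss, and record the average cost case as open \cite[Remark 1]{DPY}.

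More is known in neighboring settings. Under full observation, with control also in the diffusion coefficient, piecewise constant policies have error $O(h^{1/6})$ by Krylov \cite{Kry} and $O(h^{1/4})$ by Jakobsen, Picarelli and Reisinger \cite{JPR}. Fully observed average cost problems are treated in \cite{PY2}. Without control, Picard \cite{Pic} obtained first order approximations of the filter, and Talay and Tubaro \cite{TT} expanded the weak Euler error, both under smoothness conditions. For $\beta$-H\"older coefficients, the weak error bounds of \cite{MP,KM} have order $h^{\beta/2}$.

These results do not give the loss under partial information. The policy is an arbitrary measurable function of the observations, and the data have only one derivative. Moreover, the usual likelihood ratio estimates grow exponentially with the horizon.

\subsection*{Contributions}

\begin{enumerate}
\item \textbf{First Order Near Optimality.} Under the hypotheses of \cite[Theorems 5 and 6]{DPY}, both the loss and the error in the optimal value are $O(h)$, with no logarithmic factor (Theorem~\ref{thm:finite}). Only continuity in the action is needed.
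\item \textbf{Average Cost.} Under an inward drift condition, the loss per unit time and the error in the optimal average cost are $O(h)$ (Theorem~\ref{thm:avg}). We assume neither observability nor filter stability. The main step shows that an optimal policy, started from a state for which it was not designed, pays a penalty bounded independently of the horizon (Proposition~\ref{prop:robust}).
\item \textbf{Sharpness.} In one smooth stable example, a controller that holds its action over each step loses order $h$ under all three criteria, even if it sees the whole observation path (Theorem~\ref{thm:lower}).
\end{enumerate}

Several tools are borrowed. We expand the error along a backward equation as in \cite{TT}; here it is the adjoint equation of partially observed control \cite{Ben}. We estimate its solution by the methods of Bernstein and Caccioppoli. Proposition~\ref{prop:robust} builds on the concavity and coupling approaches to relative value functions \cite{Pla,Bor}, and Lemma~\ref{lem:entropy} uses the shifted chain rule of \cite{AC}.

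Section~\ref{sec:model} describes the models and Section~\ref{sec:main} states the results. Section~\ref{sec:reg} contains the regularity estimates. Sections~\ref{sec:first} and~\ref{sec:avg} prove the two upper bounds.

\section{Partially Observed Control Model and Its Discretization}\label{sec:model}

The state $X_t\in\R^d$ and the observation $Y_t\in\R^M$ satisfy
\[
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=g(X_t)\,dt+dB_t,\qquad Y_0=0.
\]
Here $W,B$ are independent Wiener processes of dimensions $d,M$, and $U_t$ lies in a compact metric space $\U$. The running and terminal costs are $c(x,u)$ and $c_T(x)$.

\begin{assumption}\label{as:lip}
\textbf{Bounded Lipschitz Data.} The functions $b,\sigma,g,c,c_T$ are continuous, bounded by $K$, and $K$-Lipschitz in $x$ for each action.
\end{assumption}

\begin{assumption}\label{as:ell}
\textbf{Nondegeneracy.} $a:=\frac12\sigma\sigma^\top\ge K^{-1}I$.
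\end{assumption}

These two assumptions are in force throughout. The next is used only for the average cost.

\begin{assumption}\label{as:stab}
\textbf{Stability.} $b(x,u)\cdot x\le-K^{-1}|x|$ for all $|x|\ge K$ and $u\in\U$.
\end{assumption}

We use the reference measure $Q$ of \cite{FP}. Under $Q$, the process $Y$ is a Wiener process for a filtration $(\mathcal G_t)$ independent of $(X_0,W)$. A \emph{wide-sense} policy is a $(\mathcal G_t)$-progressive process $m_t\in\mathcal P(\U)$. It acts through the averages $b^m_t(x),c^m_t(x)$ of $b(x,\cdot),c(x,\cdot)$. The physical law has density
\[
G_t=\exp\Big(\int_0^tg(X_r)\cdot dY_r-\frac12\int_0^t|g(X_r)|^2dr\Big).
\]
We call $m$ \emph{strict-sense} if it is progressive for the observation filtration $\F$, and then regard it as a function of the path of $Y$. For $X_0\sim\mu$ and $\alpha\ge0$, put
\[
J(\mu,m)=\E\Big[\int_0^Te^{-\alpha t}c^m_t(X_t)\,dt+e^{-\alpha T}c_T(X_T)\Big],\qquad J^*(\mu)=\inf_mJ(\mu,m),
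\]
with the infimum over wide-sense policies. We allow $T=\infty$ if $\alpha>0$, and write $x$ for $\delta_x$.

\subsection{The Euler--Maruyama POMDP}

Let $t_k=kh$, $\eta(t)=h\lfloor t/h\rfloor$ and $T=Nh$. A policy is \emph{held} if it uses one $\mathcal G_{t_k}$-measurable action $U_k\in\U$ on each $[t_k,t_{k+1})$. It is \emph{sampled} if moreover $U_k$ is a Borel function of $Y_{t_1},\dots,Y_{t_k}$. The Euler model is
\[
dX^h_t=b(X^h_{\eta(t)},U_t)\,dt+\sigma(X^h_{\eta(t)})\,dW_t,\qquad dY_t=g(X^h_{\eta(t)})\,dt+dB_t .
\]
Its density with respect to $Q$ is $G^h$, its expectation is $\E^h$, and its cost is
\[
J_h(\mu,U)=\E^h\Big[\sum_{k<N}e^{-\alpha t_k}c_h(X^h_{t_k},U_k)+e^{-\alpha T}c_T(X^h_T)\Big].
\]
The stage cost $c_h(x,u)$ may be either $hc(x,u)$ or, as in \cite{DPY}, the exact expected cost $\hat c_h(x,u)$ of running the diffusion from $x$ for time $h$ with action $u$. Let $J_h^*$ be the infimum over sampled policies. On the grid, this is the POMDP of \cite{DPY}.

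We first record a coarse estimate. The first inequality in (ii) is \cite[Lemma 1]{DPY}.

\begin{lemma}\label{lem:coarse}
Let $T<\infty$ and $h\le1$.
\begin{enumerate}
\item[(i)] Some sampled policy, which can be chosen Borel in $\mu$, minimizes $J_h(\mu,\cdot)$ over all held wide-sense policies.
\item[(ii)] $|J_h(\mu,U)-J(\mu,U)|\le C_T\sqrt h$ for held $U$, and $|J_h^*(\mu)-J^*(\mu)|\le C_T\sqrt h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi_k=Y_{t_{k+1}}-Y_{t_k}$. Integrating out $(X_0,W)$ gives
\[
J_h(\mu,U)=\E^QF_N(\mu,U_0,\xi_0,\dots,U_{N-1},\xi_{N-1}),
\]
where $F_N$ is continuous and grows at most exponentially in $\xi$. Define $F_k=\min_u\E^QF_{k+1}(\cdot,u,\xi_k)$. Since $\xi_k$ is independent of $\mathcal G_{t_k}$, we have $J_h(\mu,U)\ge F_0(\mu)$. Borel minimizers give equality.

(ii) The Burkholder--Davis--Gundy and Gr\"onwall inequalities, together with $|e^p-e^{p'}|\le|p-p'|(e^p+e^{p'})$, give
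\begin{equation}\label{eq:strong}
\|X_t-X_t^h\|_{L^q(Q)}+\|G_t-G_t^h\|_{L^q(Q)}\le C_{q,T}\sqrt{th},\qquad t\le T,\ q<\infty .
\end{equation}
This proves the first inequality.

Given $m$ with state $X$, fix $U_0$ and draw $U_k$ from $\bar m_k=h^{-1}\int_{t_{k-1}}^{t_k}m_t\,dt$ using independent randomization. Then $\int_0^t(b^m_r(X_r)-b(X_r,U_r))\,dr$ is $O(\sqrt h)$ in $L^2(Q)$. Indeed, freezing $X$ on the grid and shifting by one step costs $O(\sqrt h)$. What remains is a sum of at most $N$ orthogonal centered terms of size $O(h)$. The same holds for the running cost. The argument for \eqref{eq:strong} now gives $|J(\mu,U)-J(\mu,m)|\le C_T\sqrt h$, and (i) completes the proof.
\end{proof}

In particular, $J^*$ is also the infimum over strict-sense $\U$-valued policies.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{as:lip} and~\ref{as:ell} hold. Fix $T\in(0,\infty]$ and $\alpha\ge0$, with $\alpha>0$ if $T=\infty$. There is $C=C(K,d,M,T,\alpha)$ with the following property. Let $x\in\R^d$, let $h\le1$ with $T/h\in\mathbb N\cup\{\infty\}$, and let $\gamma$ be a sampled policy with $J_h(x,\gamma)\le J_h^*(x)+\varepsilon$. Then
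\[
|J_h^*(x)-J^*(x)|\le Ch,\qquad J(x,\gamma)\le J^*(x)+2\varepsilon+Ch .
\]
\end{theorem}

Thus a finite model, such as those of \cite[Section 5]{DPY}, has loss $O(h)$ as soon as its policy is $O(h)$-optimal for the POMDP.

When $\alpha=0$ and $c_T=0$, we display the horizon by writing $J_T$ and $J_{T,h}$. Put
\[
J_{\rm av}(x,m)=\limsup_{T\to\infty}T^{-1}J_T(x,m),\qquad J_{\rm av}^*(x)=\inf_mJ_{\rm av}(x,m).
\]
Define $J^*_{{\rm av},h}$ in the same way from $J_{T,h}$ and sampled policies.

\begin{theorem}\label{thm:avg}
Suppose Assumptions~\ref{as:lip}--\ref{as:stab} hold. There are $h_0>0$ and $C$, depending only on $K,d,M$, with the following property. Let $h\le h_0$ and $T_h=h\lceil h^{-2}\rceil$, and let $\gamma$ be any sampled policy minimizing $J_{T_h,h}(0,\cdot)$. Let $\gamma^{\rm per}$ restart $\gamma$ at each multiple of $T_h$, using only the later observation increments. Then, for every $x$,
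\[
J_{\rm av}(x,\gamma^{\rm per})\le J^*_{\rm av}(x)+Ch,\qquad |J^*_{{\rm av},h}(x)-J^*_{\rm av}(x)|\le Ch .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d=M=1$, $\U=[-1,1]$, $b=-\tanh x$, $\sigma=1$, $g=\sin x$, $c=(u-\sin x)^2$ and $c_T=0$. For each of the above criteria there is $c_0>0$ such that, for all small $h$, every held strict-sense policy costs at least $c_0h$ more than the optimum.
\end{theorem}

\begin{proof}
Let $\hat g_t$ and $q_t$ be the conditional mean and variance of $\sin X_t$ given $\F_t$. The process $\hat g$ is a policy, and the expected running cost of $U$ exceeds that of $\hat g$ by $\E(U_t-\hat g_t)^2$. By the Kushner--Stratonovich equation, $\hat g$ has bounded drift and martingale part $\int q\,d\widehat B$, where $\widehat B$ is the innovation. Since $U_t$ is $\F_{\eta(t)}$-measurable,
\[
\E(U_t-\hat g_t)^2\ge\frac12\int_{\eta(t)}^t(\E q_r)^2dr-Ch^2 .
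\]
Fix $t_0\in(0,T)$, or $t_0=1$ for the average cost. For $r\ge t_0$, remove the drifts of $X$ and $Y$ on $[r-t_0,r]$ by Girsanov's theorem. Under the new law,
\[
\E'|\sin X_r-\hat g_r|\ge\min_{x,\ |u|\le1}\E|\sin(x+W_{t_0})-u|>0 .
\]
By Cauchy--Schwarz the left side is at most $C(\E q_r)^{1/2}$. Hence $\inf_{r\ge t_0}\E q_r>0$, and integration in $t$ proves the claim.
\end{proof}

\section{Regularity Properties of the Cost-to-Go and the Filter}\label{sec:reg}

A linear change of time preserves the form of both models. We may therefore assume $T\ge4$ and $\alpha\le1$ in Sections~\ref{sec:reg} and~\ref{sec:first}. We also take $T<\infty$ and $h\le1/2$, since larger steps only affect the constant. Constants $C$ now depend only on $K,d,M$. Put
\[
H=1+\int_0^Te^{-\alpha t}dt,
\]
and let $\tau_*$ be the number of the form $2^jh$ in $(1/2,1]$.

Call the data \emph{smooth} if all their $x$-derivatives are bounded. Call a policy \emph{smooth} if there are times $0=s_0<\dots<s_n=T$ and a finite set $\U_0\subset\U$ such that, on $[s_i,s_{i+1})$, it is a $\mathcal P(\U_0)$-valued $C_b^\infty$ function of $Y_{s_1},\dots,Y_{s_i}$.

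Mollification approximates the data uniformly while at most doubling $K$. Every strict-sense policy is a limit in $dt\otimes Q$ measure of smooth ones: take an adapted step approximation with finitely many actions, condition its weights on finitely many samples, and mollify. Where the policy is held, the approximations can be taken constant on grid intervals. We call these held too, and use $b^m,c^m$ in the Euler model. The argument for \eqref{eq:strong} shows that costs and conditional costs converge in both models, and that the effect of mollifying the data is small uniformly over policies.

Until Section~\ref{sec:proof1}, the data and the policy $m$ are smooth. No constant depends on this smoothness.

Let $A=a:D^2$, with semigroup $P_t$. Write $\Gamma_t(x)=t^{-d/2}e^{-|x|^2/(Ct)}$, where $C$ may grow from line to line. We use two published bounds, both for $t\le4$.
\begin{itemize}
\item The kernel of $P_t$ satisfies $|D_x^jp_t(x,y)|\le Ct^{-j/2}\Gamma_t(x-y)$ for $j\le2$ \cite[Chapter IV, \S13]{LSU}. Consequently
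\begin{equation}\label{eq:heat}
\|D^jP_t\phi\|_\infty\le Ct^{-j/2}\min\big(\|\phi\|_\infty,\sqrt t\,\|\nabla\phi\|_\infty\big),\qquad j=1,2 .
\end{equation}
\item An uncontrolled Euler chain with bounded drift and bounded, uniformly elliptic, H\"older $a$ has, at grid times $t>0$, a transition density between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $C\Gamma_t(x-y)$, uniformly in the step \cite[Theorem 2.1]{LM}.
\end{itemize}

\subsection{The Cost-to-Go}

Let $v_t(x)$ be the remaining cost of $m$ in the diffusion, discounted to time $t$, given $\F_t$ and $X_t=x$. On $[s_i,s_{i+1}]$ it is a $C_b^\infty$ function of $x$, $Y_t$ and the past samples, and it solves the Kolmogorov equation of $(X,Y)$. Let $z_t(x)$ be its gradient in the variable $Y_t$. It\^o's formula gives
\[
dv=-(Av+F)\,dt+z\cdot dY,\qquad F=b^m\cdot\nabla v+g\cdot z+c^m-\alpha v,\qquad v_T=c_T .
\]
Put
\[
\varphi=(a,b^m,g,c^m),\qquad\psi=(D^2v,\nabla v,z,1).
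\]
Now let $X$ have any $\F$-progressive drift $b'$ that is bounded by $K$ and Lipschitz in $x$. Write $\E'_{t,x}$ for the physical expectation given $\F_t$ and $X_t=x$, and omit the prime if $b'=b^m$. Along $X$,
\begin{align}
dv&=[(b'-b^m)\cdot\nabla v+\alpha v-c^m]\,dt+\nabla v\cdot\sigma\,dW+z\cdot dB,\label{eq:ito0}\\
d\partial_iv&=[(b'-b^m)\cdot\nabla\partial_iv+\alpha\partial_iv-\partial_i\varphi\cdot\psi]\,dt+\nabla\partial_iv\cdot\sigma\,dW+\partial_iz\cdot dB.\label{eq:ito1}
\end{align}
The drift in \eqref{eq:ito1} is bounded by $C|\psi|$.

\begin{lemma}\label{lem:path}
Let $t<t'\le\min(t+4,T)$.
\begin{enumerate}
\item[(i)] If $t'-t\ge1/2$, then $v_t(x)^2+|\nabla v_t(x)|^2\le C(1+\E_{t,x}v_{t'}(X_{t'})^2)$. At all times, $|v|+|\nabla v|\le CH$.
\item[(ii)] $\E'_{t,x}\int_t^{t'}|\psi_r(X_r)|^2dr\le C\sup_{t\le r\le t'}\E'_{t,x}(1+v_r^2+|\nabla v_r|^2)(X_r)$.
\item[(iii)] Let $\delta=J(x_0,m)-J^*(x_0)$, $\tau\le1$ and $\beta_t=\E^Q[\nabla v_{3\tau}(x_0)\mid\F_t]$. For $t\le3\tau$,
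\[
\E^Q|v_t(x_0)-J^*(x_0)|\le\delta+CH\sqrt\tau,\qquad|\nabla v_t(x)-\beta_t|\le CH(\tau^{1/4}+|x-x_0|^{1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $|\nabla v|^2$, using \eqref{eq:ito1}, ellipticity and Young's inequality. Along $X$, for $r\in[t,t']$,
\begin{equation}\label{eq:bern}
|\nabla v_t(x)|^2+\frac1K\E'_{t,x}\int_t^r|D^2v|^2\le\E'_{t,x}|\nabla v_r|^2+C\E'_{t,x}\int_t^r(1+|\nabla v|^2+|z|^2).
\end{equation}
The It\^o isometry in \eqref{eq:ito0} bounds $\E'_{t,x}\int|z|^2$ by the right side of (ii). Then \eqref{eq:bern} proves (ii).

For $b'=b^m$, equation \eqref{eq:ito0} bounds both $\sup_r\E_{t,x}v_r^2$ and $\E_{t,x}\int(|\nabla v|^2+|z|^2)$ by $C(1+\E_{t,x}v_{t'}^2)$. Averaging \eqref{eq:bern} over $r$ proves the first claim of (i). The second follows from $|v|\le KH$; when $T-t<1/2$, take $r=T$ in \eqref{eq:bern}.

For (iii), fix an observation history on $[0,t]$. Consider the policy that uses a constant action until $t$ and then follows $m$ as though that history had occurred. By (i) its cost is at most $v_t(x_0)+CH\sqrt t$. Hence $v_t(x_0)\ge J^*(x_0)-CH\sqrt t$ for every history. On the other hand, (i) and $\E^Q|G_t-1|\le C\sqrt t$ give $\E^Qv_t(x_0)\le J(x_0,m)+CH\sqrt t$. These two inequalities prove the first bound.

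Next use \eqref{eq:ito1} with $b'=0$, apply (ii), and remove the likelihood ratio in the same way. This gives
\[
\big|\nabla v_t(x)-\E^Q[P_{t'-t}\nabla v_{t'}(x)\mid\F_t]\big|\le CH\sqrt{t'-t}.
\]
Taking $t'-t=|x-x'|\le1$ and using \eqref{eq:heat}, we get $|\nabla v_t(x)-\nabla v_t(x')|\le CH|x-x'|^{1/2}$ for $t\le T-1$. The last display with $t'=3\tau$ now gives the second bound.
\end{proof}

We measure the local size of $v$ by
\[
\cA_s(\bar x)=1+\sup_{s\le t\le(s+3\tau_*)\wedge T}\E^Q\Big[\sup_x\Big(\frac{|v_t(x)|+|\nabla v_t(x)|}{1+|x-\bar x|}\Big)^4\,\Big|\,\F_s\Big]^{1/4}.
\]
Always $\cA_s\le CH$. Section~\ref{sec:avg} will need bounds in terms of $\cA_s$ itself.

\subsection{Weighted Energy Estimates}

A \emph{window} consists of a grid time $s$, a scale $\tau=2^jh\le\tau_*$ with $j\ge1$, and a point $\bar x$. In a window, expectations are conditional on $\F_s$ and on the state being $\bar x$ at time $s$. Put
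\[
w(x)=\tau^{-d/2}e^{-|x-\bar x|/\sqrt\tau},\qquad\|\phi\|^2=\int|\phi|^2w,\qquad\|\rho\|_*^2=\int|\rho|^2/w .
\]
The window is \emph{regular} if $s+3\tau\le T$, and then $I=[s+\tau,s+2\tau)$. It is \emph{final} if $\tau=\tau_*$ and $2\tau\le T-s<3\tau$, and then $I=[s+\tau,T)$. Set
\[
\cN(\psi)=\E^Q\int_I\big(\|\psi_t\|^2+\tau\|\nabla\psi_t\|^2\big)dt .
\]

\begin{lemma}\label{lem:energy}
\leavevmode
\begin{enumerate}
\item[(i)] In a regular window, $\cN(\psi)\le C\cA_s(\bar x)^2$. If $s=0$ and $\bar x=x_0$, then also $\cN(\psi)\le C(H^2\sqrt\tau+H\delta)$.
\item[(ii)] In a final window, let $f_t=P_{T-t}c_T$ and $\hat\psi=\psi-(D^2f,0,0,0)$. Then $\E^Q\int_I\|\psi\|^2+\cN(\hat\psi)\le CH^2$.
\item[(iii)] If $\tau=\tau_*$ and $\phi\in C_b^\infty$, then $\|D^3\phi\|\le C(\|\nabla\phi\|_\infty+\|A\phi\|_{C^1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $d\phi=-(A\phi+F')\,dt+\zeta\cdot dY$. Let $\beta$ be a bounded martingale not depending on $x$, with $d\beta=\zeta'dY$. Since $|\nabla w|\le\tau^{-1/2}w$ and $a$ is Lipschitz,
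\[
-2\int\phi A\phi\,w\ge K^{-1}\|\nabla\phi\|^2-C\tau^{-1}\|\phi\|^2 .
\]
The field $\partial_i\phi-\beta^i$ solves an equation of the same form, with source $\partial_ia:D^2\phi+\partial_iF'$. Apply It\^o's formula to both equations, and integrate $\partial_iF'$ by parts in the second:
\begin{align}
\tfrac d{dt}\E^Q\|\phi\|^2&\ge\E^Q\big[\|\zeta\|^2-C\tau^{-1}\|\phi\|^2-2\|F'\|\|\phi\|\big],\label{eq:E0}\\
\tfrac d{dt}\E^Q\|\nabla\phi-\beta\|^2&\ge\E^Q\big[\|\nabla\zeta-\zeta'\|^2+\tfrac1{2K}\|D^2\phi\|^2-C\tau^{-1}\|\nabla\phi-\beta\|^2-C\|F'\|^2\big].\label{eq:E1}
\end{align}

(i) Write $\cA=\cA_s(\bar x)$. For a constant $\ell$, put
\[
\epsilon=\tau\cA^2+\sup_{s+\tau\le t\le s+3\tau}\E^Q\big(\|v_t-\ell\|^2+\|\nabla v_t-\beta_t\|^2\big).
\]
Let $I_1,I_2$ be $I$ prolonged to the right by $\tau/3$ and $2\tau/3$. We integrate \eqref{eq:E0} and \eqref{eq:E1} against cutoffs that equal one on the stated interval and then fall linearly to zero in time $\tau/3$.

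We have $\E^Q\|F\|^2\le C(\cA^2+\E^Q\|z\|^2)$. So \eqref{eq:E0} for $v-\ell$, followed by \eqref{eq:E1} for $v$, gives
\[
\E^Q\int_{I_2}\|z\|^2+\E^Q\int_{I_1}\|D^2v\|^2\le C\epsilon .
\]
For $\ell=0$ and $\beta=0$ we have $\epsilon\le C\cA^2$, and the same steps give $\E^Q\int_{I_1}(\|\psi\|^2+\|\nabla z\|^2)\le C\cA^2$. The source in the equation for $\partial_jv$ is bounded by $C(|\psi|+|\nabla z|)$. Hence \eqref{eq:E1} for $\partial_jv$, with zero in place of $\beta$, gives
\[
\tau\,\E^Q\int_I\|D^3v\|^2\le C\,\E^Q\int_{I_1}\|D^2v\|^2+C\tau\cA^2 .
\]
Thus $\cN(\psi)\le C\epsilon$ for every choice of $\ell,\beta$. The zero choice proves the first bound. For the second, take $\ell=J^*(x_0)$ and $\beta$ from Lemma~\ref{lem:path}(iii).

(ii) Integrate up to $T$ without cutoffs. As above, $\E^Q\int_I(\|\psi\|^2+\|\nabla z\|^2)\le CH^2$. The field $v-f$ has source $F$, has gradient at most $CH$, and vanishes at $T$. Apply \eqref{eq:E1} to it and then to its first derivatives.

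(iii) Apply \eqref{eq:E1} to the time independent field $\phi$, with $F'=-A\phi$, and then to $\partial_j\phi$.
\end{proof}

\subsection{Regularity of the Euler--Maruyama Filter}

Fix a window and a held strict-sense policy, which here need not be smooth. Let $\rho_k$ be the unnormalized filter, that is, the density of $(X^h_{t_k},Y)$ with respect to Lebesgue measure times Wiener measure. For $t=t_k+r$ with $0<r\le h$, put
\[
\tilde\rho_t(x)=\rho_k(x)\,e^{g(x)\cdot(Y_t-Y_{t_k})-r|g(x)|^2/2},\qquad\kappa_r(x,y)=\mathsf n\big(y-x-rb^m_{t_k}(x);2ra(x)\big),
\]
where $\mathsf n(\cdot\,;\Sigma)$ is the centered Gaussian density. Then $\rho_{k+1}(y)=\int\tilde\rho_{t_{k+1}}(x)\kappa_h(x,y)\,dx$.

The kernel $\bar\kappa_r(x,y)=\mathsf n(y-x;ra(x)+ra(y))$ is symmetric and deterministic. Differentiating the Gaussian in its mean and covariance gives
\begin{equation}\label{eq:kernel}
\begin{gathered}
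|\kappa_r-\bar\kappa_r|+|\kappa_r-\mathsf n(y-x;2ra(y))|\le C\sqrt r\,\Gamma_r(x-y),\\
|\nabla_y\kappa_r-(\nabla\mathsf n)(y-x;2ra(y))|\le C\Gamma_r(x-y).
\end{gathered}
\end{equation}
Since $r\le\tau$, the factor $w(x)/w(y)\le e^{|x-y|/\sqrt\tau}$ can always be absorbed into $\Gamma_r$.

\begin{lemma}\label{lem:filter}
\leavevmode
\begin{enumerate}
\item[(i)] $\E^Q\int\rho_k^qw^{1-q}\le C$ for $q=2,3$ and $\tau/2\le t_k-s\le3\tau$.
\item[(ii)] $\E^Q\int_{s+\tau}^{s+3\tau}(\tau^{-1}\|\tilde\rho_t\|_*^2+\|\nabla\tilde\rho_t\|_*^2)\,dt\le C$.
\item[(iii)] Let $\tau=\tau_*$ and $\bar\rho_k=\E^Q\rho_k$. Then $\|\bar\rho_j-\bar\rho_k\|_*\le C(t_j-t_k)^{1/12}$ for $s+\tau\le t_k<t_j\le s+3\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Remove the drifts of both $X^h$ and $Y$ by Girsanov's theorem. Under the resulting law $Q^0$ they are independent, and $X^h_{t_k}$ has a density $p^0\le Cw$ by \cite{LM}. The likelihood ratio $\Lambda$ of the model with respect to $Q^0$ has bounded positive and negative moments, and
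\begin{equation}\label{eq:factor}
\rho_k(x)=p^0(x)\,\E^{Q^0}[\Lambda\mid X^h_{t_k}=x,\ Y].
\end{equation}
Jensen's inequality proves (i).

(ii) For $\rho'(y)=\int\rho(x)\kappa_h(x,y)\,dx$, we claim that
\begin{equation}\label{eq:step}
\|\rho'\|_*^2+C^{-1}h\|\nabla\rho'\|_*^2\le(1+Ch/\tau)\|\rho\|_*^2 .
\end{equation}
Define $w'$ from $w$ in the same way. We have $C^{-1}w\le w'\le Cw$, and \eqref{eq:kernel} gives
\[
|w'-w|\le C\sqrt{h/\tau}\,w,\qquad|\nabla w'|\le C\tau^{-1/2}w .
\]
For a function $\Phi$, symmetrization and \eqref{eq:kernel} give
\begin{align}
\int\Phi\,(w'-w)&=\frac12\iint\big[w(x)\kappa_h(x,y)-w(y)\kappa_h(y,x)\big]\big[\Phi(y)-\Phi(x)\big]\notag\\
&\le Ch\tau^{-1/2}\int|\nabla\Phi|\,w,\label{eq:sym}
\end{align}
because the first bracket is bounded by $C\sqrt{h/\tau}\,w(x)\Gamma_h(x-y)$.

Put $\phi=\rho/w$ and $\phi'=\rho'/w'$. Under the probability measure $w(x)\kappa_h(x,y)\,dx/w'(y)$, the function $\phi$ has mean $\phi'(y)$, and its covariance with $\nabla_y\log\kappa_h$ is $\nabla\phi'(y)$. The second moment of $\nabla_y\log\kappa_h$ is at most $C/h$. So the variance of $\phi$ is at least $C^{-1}h|\nabla\phi'(y)|^2$. Integrating against $w'$ yields
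\[
\int\phi'^2w'+C^{-1}h\|\nabla\phi'\|^2\le\|\rho\|_*^2 .
\]
Now use $w'^2/w=w'+(w'-w)+(w'-w)^2/w$, and \eqref{eq:sym} with $\Phi=\phi'^2$:
\[
\|\rho'\|_*^2\le\int\phi'^2w'+Ch\tau^{-1/2}\|\phi'\|\|\nabla\phi'\|+Ch\tau^{-1}\|\phi'\|^2 .
\]
Young's inequality and $\|\nabla\rho'\|_*\le C(\|\nabla\phi'\|+\tau^{-1/2}\|\phi'\|)$ prove \eqref{eq:step}.

Given $\F_{t_k}$, the exponential in $\tilde\rho_t$ has second moment at most $e^{K^2h}$, and its gradient has second moment at most $C$. Take expectations in \eqref{eq:step} and sum from time $s+\tau/2$, using (i). This bounds $h\sum\E^Q\|\nabla\rho_k\|_*^2$ over $\tau\le t_k-s\le3\tau$, and (ii) follows.

(iii) Put $\epsilon=t_j-t_k$. Choose a multiple $\epsilon'\le\tau$ of $h$ comparable to $\epsilon^{2/3}$, and let $t'=t_k-\epsilon'$. Let $\phi$ be smooth with $|\phi|\le1$, and let $t\in\{t_k,t_j\}$.

The law of $X^h_t$ is a mixture of the kernels $\kappa_h$, so its density has $W^{1,1}$ norm at most $Ch^{-1/2}$. Integration by parts in $P_{h^2}\phi-\phi=\int_0^{h^2}AP_r\phi\,dr$ therefore gives $|\E^h(P_{h^2}\phi-\phi)(X^h_t)|\le C\sqrt h$. By \eqref{eq:heat}, the process $P_{t+h^2-r}\phi(X^h_r)$ has expected drift bounded by
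\[
C(t+h^2-r)^{-1/2}+C\sqrt h\,(t+h^2-r)^{-1}.
\]
Integrating over $[t',t]$ and using $\epsilon\ge h$, we obtain
\[
\E^h\phi(X^h_t)=\E^hP_{t+h^2-t'}\phi(X^h_{t'})+O(\epsilon^{1/3}).
\]
For the two values of $t$, the semigroup terms differ by at most $C\epsilon/\epsilon'$. Hence $e=\bar\rho_j-\bar\rho_k$ satisfies $\int|e|\le C\epsilon^{1/3}$. Finally, $\|e\|_*^4\le\int|e|\int|e|^3w^{-2}$, and (i) applies.
\end{proof}

\section{First Order Near Optimality}\label{sec:first}

\subsection{Holding the Action}

\begin{proposition}\label{prop:hold}
Let $s<s'\le\min(s+\tau_*,T)$ be grid times. Give $(X_s,Y_{[0,s]})$ any law, and let the system follow the diffusion after $s$. There is a held strict-sense policy $U$ on $[s,s')$ such that
\[
\E\Big[\int_s^{s'}e^{-\alpha(t-s)}c(X_t,U_t)\,dt+e^{-\alpha(s'-s)}v_{s'}(X_{s'})\Big]\le\E\big[v_s(X_s)+Ch\,\cA_s(X_s)\big].
\]
\end{proposition}

\begin{proof}
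For $u$ in the finite action set $\U_0$ of $m$, put
\[
\mathcal H_t(u)=e^{-\alpha(t-s)}\big[b(X_t,u)\cdot\nabla v_t(X_t)+c(X_t,u)\big],\qquad\Phi_t(u)=\E[\mathcal H_t(u)\mid\F_t].
\]
Let $U_k$ minimize $\Phi_{t_k}$. This is a recursive definition, since $\Phi_{t_k}$ involves only earlier actions. Put $\vartheta(t)=\E\min_u\Phi_t(u)$. By \eqref{eq:ito0}, the left side of the claim minus $\E v_s(X_s)$ is at most $\int_s^{s'}(\E\Phi_t(U_t)-\vartheta(t))\,dt$.

Let $D_t(u)$ be the drift of $\mathcal H_t(u)$, and put $\Delta_t=\E\max_u|\E[D_t(u)\mid\F_t]|$. An $\F_t$-measurable action $u$ satisfies $\E\Phi_{t'}(u)\le\E\Phi_t(u)+\int_t^{t'}\Delta$ for $t'\ge t$. Apply this to $U_k$ on $[t_k,t]$, and to a minimizer of $\Phi_t$ on $[t,t_{k+1}]$. We get
\[
\E\Phi_t(U_k)-\vartheta(t)\le\vartheta(t_k)-\vartheta(t_{k+1})+\int_{t_k}^{t_{k+1}}\Delta .
\]
The sum telescopes, so the excess cost is at most $h(\vartheta(s)-\vartheta(s')+\int_s^{s'}\Delta)$. H\"older's inequality gives $|\vartheta|\le C\E\cA_s(X_s)$. It remains to prove the same bound for $\int\Delta$.

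By \eqref{eq:ito1}, the only terms of $D_t(u)$ not bounded by $C|\psi|$ come from $Ab(\cdot,u)\cdot\nabla v+Ac(\cdot,u)$. Hence $D_t(u)=\operatorname{div}\Psi^u_t(X_t)+O(|\psi_t(X_t)|)$, where
\[
(\Psi_t^u)^i=e^{-\alpha(t-s)}\sum_ja^{ij}\big[\partial_jb(\cdot,u)\cdot\nabla v_t+\partial_jc(\cdot,u)\big].
\]
Select the maximizing action and sign in $\Delta_t$ progressively, and call the resulting field $\Psi_t$. Condition on $\F_s$ and $X_s=\bar x$. By Lemma~\ref{lem:path}(ii), the $O(|\psi|)$ term contributes at most $C\cA_s(\bar x)$.

For the divergence term, run the Euler model after $s$ with step $h'=2^{-n}h$ and the same $U$. Evaluate $\operatorname{div}\Psi_t$ at the state at the last grid time. Integration by parts and Lemma~\ref{lem:filter}(ii) bound the contribution of $[s+\tau,s+2\tau)\cap[s,s')$ by
\[
\E^Q\int\|\nabla\tilde\rho_t\|_*\|\Psi_t\|\,dt\le C\sqrt\tau\,\cA_s(\bar x).
\]
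These bounds sum to $C\cA_s(\bar x)$ over the scales $\tau=2^jh'$. The interval $[s,s+2h')$ contributes $o(1)$, because $\operatorname{div}\Psi$ is bounded. Letting $n\to\infty$ and using \eqref{eq:strong} completes the proof.
\end{proof}

\subsection{The Euler--Maruyama Error}

Where $m$ is held, define the one step error
\[
\cE_k=\E^h\big[c_h(X^h_{t_k},m_{t_k})+e^{-\alpha h}v_{t_{k+1}}(X^h_{t_{k+1}})-v_{t_k}(X^h_{t_k})\big].
\]
By \eqref{eq:strong} over one step and Lemma~\ref{lem:path}(i),
\begin{equation}\label{eq:one}
|\cE_k|\le CHh .
\end{equation}

\begin{lemma}\label{lem:window}
In a regular window, $\sum_{t_k\in I}|\cE_k|\le Ch\,\cN(\psi)^{1/2}$. In a final window, $|\sum_{t_k\in I}e^{-\alpha(t_k-s)}\cE_k|\le CHh$.
\end{lemma}

\begin{proof}
With $t=t_k+r$, It\^o's formula gives
\[
\cE_k=\int_0^he^{-\alpha r}\,\E^Q\iint\tilde\rho_t(x)\kappa_r(x,y)\,[\varphi(x)-\varphi(y)]\cdot\psi_t(y)\,dx\,dy\,dr+O(h^2).
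\]
For the stage cost $\hat c_h$, the last component of $\varphi$ is replaced by zero. Indeed, by \eqref{eq:strong}, $\hat c_h$ is within $O(h^2)$ of the expected running cost along one interpolated Euler step.

By \eqref{eq:kernel}, replacing $\kappa_r$ by $\bar\kappa_r$ changes the double integral by at most $Ch\|\tilde\rho\|_*\|\psi\|$. The kernel $k(x,y)=\bar\kappa_r(x,y)[\varphi(x)-\varphi(y)]$ is antisymmetric, so
\[
\iint\tilde\rho(x)\,k\cdot\psi(y)=\underbrace{\frac12\iint\tilde\rho(x)\,k\cdot[\psi(y)-\psi(x)]}_{\cB_r(\tilde\rho,\psi)}+\frac12\iint[\tilde\rho(x)-\tilde\rho(y)]\,k\cdot\psi(x).
\]
We have $|k|\le C|x-y|\Gamma_r(x-y)$. Writing each difference as an integral along a segment, we find that the original double integral is $\cB_r(\tilde\rho,\psi)+\mathcal R$, where
\begin{equation}\label{eq:bil}
|\cB_r(\tilde\rho,\psi)|\le Ch\|\tilde\rho\|_*\|\nabla\psi\|,\qquad|\mathcal R|\le Ch(\|\tilde\rho\|_*+\|\nabla\tilde\rho\|_*)\|\psi\| .
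\end{equation}
Cauchy--Schwarz and Lemma~\ref{lem:filter}(ii) prove the first claim. The $O(h^2)$ terms are absorbed because $\cN(\psi)\ge\tau/C$.

In a final window, discard the last step by \eqref{eq:one}. Lemma~\ref{lem:energy}(ii) handles $\mathcal R$ and $\cB_r(\tilde\rho,\hat\psi)$. In the remaining term, $a$ and $D^2f$ are deterministic, so taking the expectation replaces $\tilde\rho_t$ by $\bar\rho_k$. Put $q_k=e^{-\alpha(t_k-s)}\bar\rho_k$ and $\theta_k=T-t_k-r\ge(T-t_k)/2\ge h$. It suffices to bound, uniformly in $r$,
\begin{equation}\label{eq:term}
\sum_k\cB_r(q_k,D^2P_{\theta_k}c_T)=\sum_k\cB_r(q_k-q_N,D^2P_{\theta_k}c_T)+h^{-1}\cB_r(q_N,D^2\phi),
\end{equation}
where $\phi=h\sum_kP_{\theta_k}c_T$.

By \eqref{eq:heat} and the semigroup property, $\|A^nP_\theta c_T\|_{C^1}\le C\theta^{-n}$ for $n=0,1,2$. So Lemma~\ref{lem:energy}(iii) gives $\|D^3P_\theta c_T\|\le C/\theta$. By \eqref{eq:bil} and Lemma~\ref{lem:filter}(iii), the sum on the right of \eqref{eq:term} is at most $Ch\sum_k(T-t_k)^{-11/12}\le C$ in absolute value.

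For the last term, Taylor's formula gives
\[
\|hAP_\theta c_T-(P_{\theta+h}-P_\theta)c_T\|_{C^1}\le Ch^2\theta^{-2}.
\]
Summing over $\theta=\theta_k$, the differences telescope and $\|A\phi\|_{C^1}\le C$. Hence $\|D^3\phi\|\le C$, and \eqref{eq:bil} bounds the last term by $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite} and a Local Version}\label{sec:proof1}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $m$ be smooth and held, with $\delta=J(x,m)-J^*(x)$. Then $J_h(x,m)-J(x,m)=\sum_ke^{-\alpha t_k}\cE_k$. Bound the steps $k=0,1$ by \eqref{eq:one}.

The windows with $s=0$ cover $[2h,2\tau_*)$. By Lemmas~\ref{lem:energy} and~\ref{lem:window}, they contribute at most $Ch(H+\sqrt{H\delta}\log(1/h))$. The remaining times are covered by windows with $\tau=\tau_*$, $s=n\tau_*$ and $\bar x=X^h_s$, the last of which is final. Each contributes at most $CHhe^{-\alpha s}$. Young's inequality gives
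\begin{equation}\label{eq:eval}
|J_h(x,m)-J(x,m)|\le CH^2h+\tfrac12\big(J(x,m)-J^*(x)\big).
\end{equation}
Next, apply Proposition~\ref{prop:hold} on consecutive intervals to an almost optimal smooth policy. This gives
\begin{equation}\label{eq:held}
\inf\{J(x,U):U\text{ held and strict-sense}\}\le J^*(x)+CH^2h .
\end{equation}
By approximation, \eqref{eq:eval} holds for all held strict-sense policies, and both estimates hold for Lipschitz data. If $\alpha>0$, then $H\le1+1/\alpha$ and the tails of the costs are uniformly small. Thus both estimates, and the minimality in Lemma~\ref{lem:coarse}(i) of $J_h^*$ among held policies, extend to $T=\infty$.

Lemma~\ref{lem:coarse}(i), \eqref{eq:eval} and \eqref{eq:held} give $J_h^*\le J^*+CH^2h$. For sampled $\gamma$, \eqref{eq:eval} gives
\[
0\le\tfrac12\big(J(x,\gamma)-J^*(x)\big)\le J_h(x,\gamma)-J^*(x)+CH^2h .
\]
Both assertions follow.
\end{proof}

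For the average cost we need estimates without $H$. From now on $\alpha=0$ and $\tau=\tau_*$, and neither data nor policies need be smooth. For a strict-sense policy with cost-to-go $v$, let $v_s^{[i]}$ be the cost-to-go when the Euler model is used on $[s,s+i\tau)$ and the diffusion afterwards. For a grid time $s\le T-4\tau$ and any constant $\ell$, put
\[
\cM_s(x)=1+\E^Q[\Theta^4\mid\F_s]^{1/4},\qquad\Theta=\sup_y\frac{|v_{s+4\tau}(y)-\ell|}{1+|y-x|}.
\]

\begin{corollary}\label{cor:local}
\leavevmode
\begin{enumerate}
\item[(i)] If the policy is held on $[s,s+2\tau)$, then almost surely
\[
|v_s^{[1]}-v_s|\le C\sqrt h\,\cM_s,\qquad|v_s^{[2]}-v_s^{[1]}|\le Ch\,\cM_s .
\]
\item[(ii)] Let $(X_s,Y_{[0,s]})$ have a law whose $Y$ marginal is absolutely continuous with respect to Wiener measure. The policy can be replaced on $[s,s+\tau)$ by a held one so that $\E v_s(X_s)$ increases by at most $Ch\,\E\cM_s(X_s)$.
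\end{enumerate}
\end{corollary}

\begin{proof}
Consider first the smooth case. Subtracting $\ell$ from $c_T$ subtracts it from $v$. The estimates stated without $H$ do not use any bound on $c_T$, so we may take $\ell=0$. For $s\le t\le s+3\tau$, Lemma~\ref{lem:path}(i) and Cauchy--Schwarz give
\[
|v_t(y)|+|\nabla v_t(y)|\le C\big(1+\E^Q[\Theta^4\mid\F_t]^{1/4}\big)(1+|y-x|).
\]
Hence $\cA_s\le C\cM_s$. The first bound in (i) follows from \eqref{eq:strong} over a time $\tau$. The second follows from Lemmas~\ref{lem:energy}(i) and~\ref{lem:window}, since $v^{[2]}_s-v^{[1]}_s=\sum_{t_k\in I}\cE_k$. Part (ii) is Proposition~\ref{prop:hold}.

For smooth approximations, the functions $v^n_t$ are uniformly bounded and uniformly Lipschitz. So $\sup_y|v^n_t(y)-v_t(y)|/(1+|y|)\to0$ in every $L^q(Q)$, $q<\infty$, and (i) passes to the limit. In (ii), use the held policy built for the $n$th approximation. The likelihood ratios after time $s$ have bounded moments, so the additional error tends to zero. It is absorbed because $\cM_s\ge1$.
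\end{proof}

\section{Near Optimality under the Average Cost Criterion}\label{sec:avg}

We now impose Assumption~\ref{as:stab} and set $c_T=0$. Let $\V(x)=\exp(1+\lambda\sqrt{1+|x|^2})$. For a small fixed $\lambda>0$, we have $A\V+b(\cdot,u)\cdot\nabla\V\le C-\V/C$ for all $u$. Over one Euler step, Taylor's formula adds an error of at most $Ch^{3/2}\V$. Hence, for $h\le h_0$, both models satisfy
\begin{equation}\label{eq:lyap}
\E[\V(X_{(n+1)\tau})\mid\text{past}]\le\varrho\,\V(X_{n\tau})+C,\qquad\varrho<1,
\end{equation}
under every policy. Note that $\tau=\tau_*$ is the same for all the steps $2^{-j}h$.

We call $[n\tau,(n+1)\tau)$ block $n$. In this section an integer subscript $n$ refers to time $n\tau$, and $\pi_n$ is the conditional law of the Euler state given $\F_{n\tau}$. We write $\mathbb W$ for Wiener measure on one block. We use the standard entropy inequalities
\begin{equation}\label{eq:DV}
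\int\phi\,d\nu\le\KL(\nu\|\nu')+\log\int e^\phi d\nu',\qquad\nu(E)\le\frac{\KL(\nu\|\nu')+\log2}{\log(1/\nu'(E))}.
\end{equation}

\subsection{Robustness to the Initial State}

In this subsection $X$ is the Euler state, and $\mathbb P_\mu$ is the law of the Euler model under a given sampled policy. Let $\mathsf K_x$ be the law of $(X_1,Y_{[0,\tau]})$ under $\mathbb P_x$.

\begin{lemma}\label{lem:entropy}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\operatorname{Ent}(\nu)=\int\log\frac{d\nu}{d({\rm Leb}\otimes\mathbb W)}\,d\nu$. Then $\operatorname{Ent}(\mathsf K_x)\le C$, and
\[
\KL(\nu\|\mathsf K_x)\le2\operatorname{Ent}(\nu)+C\Big(1+\int|y-x|^2\,\nu(dy,d\omega)\Big).
\]
\item[(ii)] For any $x$ and $\mu$, there is an integer $1\le n_0\le C(|x|+\log\mu(\V))$ such that $\KL(\mathbb P_x\|\mathbb P_\mu)\le Cn_0$ on the $\sigma$-field generated by $Y$ and $(X_n)_{n\ge n_0}$.
\end{enumerate}
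\end{lemma}

\begin{proof}
(i) By \eqref{eq:factor}, $\mathsf K_x=L\cdot\nu^0$, where $\nu^0=p^0dy\otimes\mathbb W$ and $\int(L^2+L^{-1})\,d\nu^0\le C$. Since $p^0\le C$, the first claim follows. The first inequality of \eqref{eq:DV}, with $\phi=-\log L$, gives $\KL(\nu\|\mathsf K_x)\le2\KL(\nu\|\nu^0)+C$. Now use the Gaussian lower bound for $p^0$.

(ii) Choose $r\le C\log\mu(\V)$ with $\mu(|y|\le r)\ge1/2$, and let $n_0=\lceil1+|x|+r\rceil$. By convexity of relative entropy, at the price of an additive $\log2$ it suffices to treat $\mu=\delta_{x'}$ with $|x'|\le r$.

Under $\mathbb P_x$, put $\tilde X_n=X_n+(1-n/n_0)^+(x'-x)$. Compare the law of $((\tilde X_n),Y)$ with the law of $((X_n),Y)$ under $\mathbb P_{x'}$, using the chain rule over blocks. Translation preserves $\operatorname{Ent}$, and consecutive shifts differ by at most one. So by (i) each of the first $n_0$ blocks contributes at most $C$, and later blocks contribute nothing. Finally, $\tilde X_n=X_n$ for $n\ge n_0$.
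\end{proof}

Put $\ell_T=\inf_x(J^*_{T,h}(x)+\V(x))$, with zero cost for $T\le0$. Then $|\ell_T-\ell_{T'}|\le K|T-T'|$.

\begin{proposition}\label{prop:robust}
Let $h\le h_0$ and $T\in h\mathbb N$, and let $\gamma$ minimize $J_{T,h}(\mu,\cdot)$, where $\mu(\V)<\infty$. Then, for every $x$,
\[
|J_{T,h}(x,\gamma)-\ell_T|\le C\big(|x|+\log\mu(\V)\big).
\]
\end{proposition}

\begin{proof}
Extend policies beyond their horizon by a constant action with zero cost.

\emph{Step 1: recurrence.} Under $\mathbb P_\mu$, both $\xi_n=\V(X_n)$ and $\xi_n=\pi_n(\V)$ satisfy \eqref{eq:lyap}, the first in the full filtration and the second in the observation filtration. With $c_1=\log(2/(1+\varrho))$, this implies
\[
\E[\xi_{n+1}+R\mid\text{past}]\le(\xi_n+R)\exp\big(C/R-c_1\mathbf 1_{\{\xi_n>R\}}\big).
\]
Fix $R\ge1$ with $C/R\le c_1/6$. By Markov's inequality for the resulting supermartingale, the probability that $\xi_j>R$ for a third of $n$ given consecutive indices is at most $C\mu(\V)e^{-c_1n/6}$. Call $j$ \emph{good} if $\V(X_j)\le R$ and $\pi_j(\V)\le R$. Outside an event of probability $C\mu(\V)e^{-c_1n/6}$, at least $n/3$ of the indices are good.

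\emph{Step 2: a preliminary bound.} Fix $T_{\max}$, and define the finite number
\[
S=\max\big(0,\ \sup\{J^*_{T,h}(\nu)-\ell_T:\ T\le T_{\max},\ \nu(\V)\le R\}\big).
\]
We show that, for all $T\le T_{\max}$ and all $\mu,\gamma$ as in the statement,
\begin{equation}\label{eq:prelim}
|J_{T,h}(x,\gamma)-\ell_T|\le C\big(S+|x|+\log\mu(\V)\big).
\end{equation}
Let $v^h_n$ be the Euler cost-to-go of $\gamma$, and put
\[
Z_n=v^h_n(X_n)+2\V(X_n)-\ell_{T-n\tau}.
\]
By the definition of $\ell$, we have $Z_n\ge|v^h_n(X_n)-\ell_{T-n\tau}|$.

The continuation of $\gamma$ is almost surely optimal for $\pi_n$, since otherwise Lemma~\ref{lem:coarse}(i) would improve $\gamma$. Thus $\E_\mu[Z_{n+1}\mid\F_{n\tau}]\le S+C$ when $\pi_n(\V)\le R$. For such a history, some state $x'$ with $\V(x')\le2R$ gives $Z_{n+1}$ conditional mean at most $2(S+C)$. By Lemma~\ref{lem:entropy}(i), the law of the next block from any state with $\V\le R$ has bounded relative entropy with respect to its law from $x'$. By Markov's inequality and \eqref{eq:DV}, there is a constant $L$, independent of $S$, such that
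\[
\mathbb P_\mu\big(Z_{n+1}\le L(S+1)\mid\text{full past}\big)\ge\tfrac12\qquad\text{if $n$ is good}.
\]
Take $n_0$ from Lemma~\ref{lem:entropy}(ii), and let $n_1$ be the first $n>n_0$ with $Z_n\le L(S+1)$. The probability of $n/3$ failures at good indices is at most $2^{-n/3}$. With Step 1, this gives
\[
\mathbb P_\mu(n_1>n_0+n)\le C\mu(\V)e^{-n/C}.
\]
Lemma~\ref{lem:entropy}(ii) and \eqref{eq:DV} then yield $\E_xn_1\le C(|x|+\log\mu(\V))$. Optional stopping under $\mathbb P_x$ gives
\[
|J_{T,h}(x,\gamma)-\ell_T|\le2K\,\E_xn_1+L(S+1),
\]
which is \eqref{eq:prelim}.

\emph{Step 3: $S$ is bounded.} Let $\nu(\V)\le R$ and $\tau<T\le T_{\max}$; shorter horizons are trivial. Choose $x^*$ with $J^*_{T,h}(x^*)+\V(x^*)\le\ell_T+1$, and use an optimal policy from $x^*$. By \eqref{eq:lyap},
\[
0\le\E_{x^*}[v^h_1(X_1)+\V(X_1)]-\ell_{T-\tau}\le C-(1-\varrho)\V(x^*).
\]
Hence $\V(x^*)\le C$ and $\E_{x^*}Z_1\le C$.

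Let $\nu'$ be the law reached from $\nu$ after one block with a constant action. It has a bounded density and $\nu'(\V)\le C$. Ignoring the observations of that block shows that $J^*_{T,h}(\nu)\le K+J^*_{T-\tau,h}(\nu')$.

Lemma~\ref{lem:entropy}(i) gives $\KL(\nu'\otimes\mathbb W\|\mathsf K_{x^*})\le C$. So, for large $L'$, \eqref{eq:DV} gives $(\nu'\otimes\mathbb W)(Z_1>L')\le C/\log L'$. By Fubini's theorem, some observation path yields a continuation policy $\gamma'$ for which
\[
E=\{y:J_{T-\tau,h}(y,\gamma')\le\ell_{T-\tau}+L'\}
\]
satisfies $\nu'(E^c)\le C/\log L'\le1/2$.

Take a policy that is optimal for $\nu'(\cdot\mid E)$. Under that prior its cost is at most $\ell_{T-\tau}+L'$, and on $E^c$ we bound its cost by \eqref{eq:prelim}. Therefore
\[
J^*_{T-\tau,h}(\nu')-\ell_{T-\tau}\le L'+C+CS/\log L' .
\]
Taking the supremum over $\nu$ and $T$, and fixing $L'$ large, gives $S\le C+S/2$. Thus $S\le C$ independently of $T_{\max}$, and \eqref{eq:prelim} proves the proposition.
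\end{proof}

\subsection{Comparison over Horizons of Order $1/h$}

Put $\Xi_n(x)=|x|+\log\pi_n(\V)\ge1$. By \eqref{eq:lyap}, given $\F_{n\tau}$, the increment $\log\pi_{n+i}(\V)-\log\pi_n(\V)$ has an exponential upper tail under the model law. Changing to $Q$ by Cauchy--Schwarz gives
\begin{equation}\label{eq:Xi}
\E^Q[\Xi_{n+i}(x)^4\mid\F_{n\tau}]^{1/4}\le C\,\Xi_n(x),\qquad0\le i\le4 .
\end{equation}
This also holds if the step of the Euler model changes between blocks. Since $\Xi_n(y)\le(1+|y-x|)\Xi_n(x)$, for $L\ge1$ we obtain
\begin{equation}\label{eq:M}
|v_{n+4}-\ell|\le L\,\Xi_{n+4}\quad\Longrightarrow\quad\cM_n\le CL\,\Xi_n .
\end{equation}
Let $T=T_h$ and $n^*=\lfloor T/\tau\rfloor$, so that $hn^*\le4$.

\begin{lemma}\label{lem:up}
The policy $\gamma$ of Theorem~\ref{thm:avg} satisfies $J_T(x,\gamma)\le\ell_T+C(1+|x|)$ for all $x$.
\end{lemma}

\begin{proof}
Let $\pi_n$ be the Euler filter for $\gamma$ started from $\delta_0$, viewed as a function of the observations. Let $v_n$ and $v^h_n$ be the costs-to-go of $\gamma$ in the two models. Its continuations are optimal, so Proposition~\ref{prop:robust} gives $|v^h_n-\ell_{T-n\tau}|\le C\Xi_n$ almost surely.

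Apply Lemma~\ref{lem:entropy}(ii) with $\mu=\pi_n$, and \eqref{eq:DV} with $\phi=\log\pi_j(\V)$. Together with \eqref{eq:lyap}, this gives
\begin{equation}\label{eq:prop}
\E^h_{n,x}\,\Xi_j(X^h_j)\le C\,\Xi_n(x)\qquad\text{for all }j\ge n,
\end{equation}
where $\E^h_{n,x}$ conditions on $\F_{n\tau}$ and $X^h_n=x$.

Let $L_n\ge1$ be the least constant such that $|v_j-\ell_{T-j\tau}|\le L_n\Xi_j$ almost surely for $n\le j\le n^*$. It is finite and nonincreasing in $n$, and $L_{n^*-3}\le C$. For $n\le n^*-4$, replace the diffusion by the Euler model one block at a time:
\[
(v^h_n-v_n)(x)=(v^{[1]}_n-v_n)(x)+\sum_{j=n}^{n^*-4}\E^h_{n,x}(v^{[2]}_j-v^{[1]}_j)(X^h_j)+O(1).
\]
The $O(1)$ accounts for the last few blocks. Corollary~\ref{cor:local}(i), \eqref{eq:M} and \eqref{eq:prop} give
\[
L_n\le C+C\sqrt h\,L_{n+4}+Ch\sum_{j=n+4}^{n^*}L_j .
\]
Decrease $h_0$ so that $C\sqrt{h_0}\le1/2$. The discrete Gr\"onwall inequality then yields $L_0\le Ce^{Chn^*}\le C$.
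\end{proof}

\begin{lemma}\label{lem:down}
$J_T^*(x)\ge\ell_T-C(1+|x|)$ for all $x$.
\end{lemma}

\begin{proof}
Consider the model started at $x$ that follows the Euler scheme before $j\tau$ and the diffusion afterwards. Let $\mathcal J_j$ be its optimal cost over strict-sense policies that are held before $j\tau$. Lemma~\ref{lem:coarse} gives $\mathcal J_0=J_T^*(x)$ and $J^*_{T,h}(x)\le\mathcal J_{n^*-3}+C$.

Fix $j\le n^*-4$. Take an $h$-optimal policy for $\mathcal J_j$, with filter $\pi_j$ at time $j\tau$. Replace its continuation by the optimal policy for the prior $\pi_j$ in the Euler model with a much smaller step $h'=2^{-k}h$. By Lemma~\ref{lem:coarse}(ii), for large $k$ the resulting policy $m$ is $2h$-optimal for $\mathcal J_j$. Moreover, after $j\tau$ its diffusion cost-to-go $v$ is within one of its cost-to-go in the fine Euler model.

Let $\pi_i$ be the filter of the Euler model with step $h$ before $j\tau$ and step $h'$ afterwards. Proposition~\ref{prop:robust} at step $h'$ gives constants $\ell'_i$, with $|\ell'_{i+1}-\ell'_i|\le K$, such that
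\begin{equation}\label{eq:fine}
|v_i-\ell_i'|\le C\,\Xi_i,\qquad i\ge j .
\end{equation}

If $j=0$, use a constant action in block $0$ and then follow $m$. By \eqref{eq:fine} for $i=0,1$, \eqref{eq:Xi} and Cauchy--Schwarz, $\mathcal J_1\le\mathcal J_0+C(1+|x|)$.

If $j\ge1$, then \eqref{eq:fine}, \eqref{eq:M}, \eqref{eq:lyap} and Jensen's inequality give
\[
\E^h\cM_n(X^h_n)\le C(1+|x|),\qquad n=j-1,\ j .
\]
By Corollary~\ref{cor:local}(ii), we can make $m$ held in block $j$ at a cost of $Ch(1+|x|)$. The later actions remain the same functions of $Y$, so $\cM_{j-1}$ is unchanged. By Corollary~\ref{cor:local}(i) at $s=(j-1)\tau$, switching block $j$ to the Euler model costs another $Ch(1+|x|)$. Hence $\mathcal J_{j+1}\le\mathcal J_j+Ch(1+|x|)$.

Summing over $j$ gives $J^*_{T,h}(x)\le J_T^*(x)+C(1+|x|)$. Proposition~\ref{prop:robust} with $\mu=\delta_x$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
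By \eqref{eq:lyap}, $\E|X_t|\le C+Ce^{-t/C}\V(x)$ under every policy. Split time into periods of length $T=T_h$. Applying Lemma~\ref{lem:up} in each period gives
\[
J_{\rm av}(x,\gamma^{\rm per})\le(\ell_T+C)/T .
\]
For any strict-sense policy, the cost of period $j$, given the state and observations up to its start, is at least $J^*_T(X_{jT})$. Lemmas~\ref{lem:down} and~\ref{lem:coarse} therefore give $J^*_{nT}(x)\ge n(\ell_T-C)-C\V(x)$. Hence
\[
J^*_{\rm av}(x)\ge(\ell_T-C)/T .
\]
The same two arguments apply to the Euler model, with Proposition~\ref{prop:robust} in place of Lemmas~\ref{lem:up} and~\ref{lem:down}. They give $|J^*_{{\rm av},h}(x)-\ell_T/T|\le C/T$. Since $1/T\le h$, the theorem follows.
\end{proof}

\section{Conclusion}

For bounded Lipschitz data and uniformly nondegenerate noise, the Euler--Maruyama POMDP yields policies with loss $O(h)$ from a deterministic initial state, and this order is optimal. Under an inward drift condition the same order holds for the average cost.

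Theorem~\ref{thm:avg} concerns the periodic repetition of a finite horizon optimizer, and makes no claim about arbitrary average optimal policies of the POMDP. We have not estimated how large a finite model must be to reach accuracy $h$, and we have not treated control in $\sigma$ or $g$.

\end{document}
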